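# Near-Optimal Pure Differential Privacy for the Lasso and Trace-Norm Regression on $L_2$-Normalized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints such as an $L_1$ or trace-norm bound make high-dimensional learning feasible, and their effect on private learning is usually measured by Gaussian width. We ask: *what does $\epsilon$-differential privacy really cost under these constraints?* We consider convex Lipschitz generalized linear losses, $n$ datapoints of $L_2$-norm at most one, and $\epsilon\le1$. Over any $N$-vertex polytope in the unit ball, we obtain expected excess empirical risk $\tilde O((\log N/\epsilon n)^{4/5})$ for smooth losses and $\tilde O((\log N/\epsilon n)^{2/3})$ in general, even from randomly projected data. Over the unit trace-norm ball of $d\times d$ matrices, we obtain $\tilde O((d/\epsilon n)^{6/7})$ and $\tilde O((d/\epsilon n)^{3/4})$. The algorithms take expected polynomial time in real arithmetic. Lower bounds for the squared and absolute losses show that all four exponents are optimal in high dimension. For the unit-radius Lasso, where the best exponent known to us was $1/2$, we determine the minimax risk in every dimension up to powers of $\log n$. The main tool is a geometric fact: a Gaussian linear perturbation pushes the empirical minimizer onto a low-dimensional face of the constraint set. We also show that Gaussian width does not determine the minimax risk, even up to logarithmic factors.

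## 1. Introduction

When a model has more parameters than there are datapoints, one usually restricts it to a structured convex set. When the data is sensitive, one would like the same structure to lower the cost of *differential privacy* (Dwork et al., 2006). This paper studies how far it can do so under the strongest, $\epsilon$-differential (pure), form of privacy.

We work in the framework of *Empirical Risk Minimization* (ERM) with *generalized linear* losses. Given datapoints $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ and a compact convex set $\mathcal C$, let

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle \mathbf x_i,\theta\rangle;y_i),\qquad \hat\theta\in\operatorname{argmin}_{\theta\in\mathcal C}\mathcal L(\theta).\tag{1}$$

The squared loss over the $L_1$-ball gives the Lasso. The same loss over the trace-norm ball gives the standard estimator for low-rank matrix regression. The *excess risk* of an algorithm with output $\theta^{\rm priv}\in\mathcal C$ is the maximum over datasets of

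$$\mathbb E[\mathcal L(\theta^{\rm priv})]-\mathcal L(\hat\theta).\tag{2}$$

Throughout, we write $\nu=\epsilon n$.

Bassily et al. (2014) showed that the worst-case excess risk in $d$ dimensions has order $\min\{1,d/\nu\}$. Kasiviswanathan & Jin (2016) used random projections to obtain $\tilde O(w(\mathcal C)^{2/3}/\nu^{1/3})$, where $w(\mathcal C)$ is the Gaussian width. Their main application was an $\epsilon$-differentially private Lasso with only logarithmic dependence on $d$. They also asked what role the Gaussian width really plays. For smooth losses over the $L_1$-ball, private Frank-Wolfe methods later reached $\nu^{-1/2}$ up to logarithms (Asi et al., 2021; Lin et al., 2025).

**Problem Formulation.** We keep the setting of Kasiviswanathan & Jin (2016). Features satisfy $\|\mathbf x_i\|\le1$, the output must lie in $\mathcal C$, and no statistical model or restricted eigenvalue condition is assumed. We scale $\mathcal C$ to lie in the unit ball. In the *compressed* version of the problem, the algorithm sees only a random matrix $\Phi$ and the pairs $(\Phi\mathbf x_i,y_i)$.

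| Constraint | Loss | Kasiviswanathan & Jin (2016) | Upper and lower bound here |
|---|---|---|---|
| $L_1$-ball | smooth | $\nu^{-1/3}$ (later $\nu^{-1/2}$) | $\min\{\sqrt d/\nu,\ \nu^{-4/5}\}$ |
| $L_1$-ball | Lipschitz | $\nu^{-1/3}$ | $\min\{\sqrt d/\nu,\ \nu^{-2/3}\}$ |
| $d\times d$ trace-norm ball | smooth | $(d/\nu)^{1/3}$ | $\min\{d^{3/2}/\nu,\ (d/\nu)^{6/7}\}$ |
| $d\times d$ trace-norm ball | Lipschitz | $(d/\nu)^{1/3}$ | $\min\{d^{3/2}/\nu,\ (d/\nu)^{3/4}\}$ |

*Table 1. Excess risk under $\epsilon$-differential privacy, up to powers of $\log n$ and $\log d$, and capped at one. The lower bounds use the squared loss (smooth rows) and the absolute loss (Lipschitz rows).*

**Our Contributions.**

**(a) A bound for every convex set.** Our mechanism has excess risk $\tilde O(\max\{1,w(\mathcal C)\}\sqrt K/\nu)$, where $K$ bits suffice to describe a point on a *low-dimensional face* of $\mathcal C$ (Theorem 3.4).

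It is known that an algorithm based on Gaussian noise can be made purely private if its output has a short description. The difficulty is to find a short description privately. For a smooth loss and accuracy $\alpha$, data-independent sampling (Maurey's method) uses about $1/\alpha$ vertices, which leads only to the exponent $2/3$. About $1/\sqrt\alpha$ vertices suffice if they are chosen using the data. We show that the noise added for privacy makes this choice by itself (Theorem 3.1).

**(b) Optimal rates.** We prove the upper and lower bounds of Table 1. For the Lasso, up to powers of $\log n$ alone, the minimax excess risk is

$$\min\Big\{1,\ \frac{\log 2d}{\nu}+\min\Big\{\frac{\sqrt d}{\nu},\ \frac1{\nu^{4/5}}\Big\}\Big\}.\tag{3}$$

The exponents $4/5$ and $2/3$ are attained for every polytope, with logarithmic dependence on the number of vertices, and also in the compressed setting.

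**(c) The role of Gaussian width.** We exhibit two convex sets, within a factor of two of each other, whose minimax risks for least squares are $\tilde O(\nu^{-4/5})$ and $\Omega(\nu^{-1/2})$ (Corollary 5.3). Hence no bound in terms of the width alone can give the correct rate for the Lasso.

**Other Related Work.** Talwar et al. (2015a;b) introduced width-dependent risk bounds under $(\epsilon,\delta)$-differential privacy. Arora et al. (2022) use random projections for unconstrained generalized linear models. Zha (2024) studies $(\epsilon,\delta)$-private trace regression under a statistical model.

Objective perturbation is due to Chaudhuri et al. (2011). Kifer et al. (2012) treated constraints and Gaussian noise, Iyengar et al. (2019) inexact solutions, and Redberg et al. (2023) a sharper privacy analysis for generalized linear losses. Removing $\delta$ by mixing with a uniform output is folklore. Lin et al. (2025) develop this idea and apply it to the sparse output of Frank-Wolfe, which is the closest precedent for our approach.

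The link between Stein's identity and face dimension comes from work on degrees of freedom (Meyer & Woodroofe, 2000; Tibshirani & Taylor, 2012). Random objectives are used to reach low-dimensional faces of the cube in discrepancy theory (Rothvoss, 2017; Eldan & Singh, 2018). Non-private sparse approximation beyond Maurey's rate appears in (Makovoz, 1996). Our lower bounds use the packing method (Hardt & Talwar, 2010).

## 2. Preliminaries

**Notation and Data Normalization.** We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The unit $L_p$-ball is $B_p^d$, and the unit trace-norm ball in $\mathbb R^{d\times d}$ is $B_*^d$. In our theorems, $\tilde O$ hides only absolute constants and powers of $\log n$.

We assume that $n\ge2$, $0<\epsilon\le1$, $\|\mathbf x_i\|\le1$, and that $\mathcal C$ is a compact convex subset of the Euclidean unit ball. Each $\ell(\cdot;y)$ is convex and $1$-Lipschitz on $\mathbb R$. It is *$\beta$-smooth* if its derivative is $\beta$-Lipschitz. We take $\beta\in[1,\infty]$, where $\beta=\infty$ means that no smoothness is assumed.

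For $|y|\le1$, the squared loss fits this setting with $\beta=1$ after we divide it by $4$ and extend it affinely outside $[-1,1]$. Every point of $\mathcal C$ has excess risk at most $2$.

**Definition 1** (Gaussian Width). $w(S)=\mathbb E\sup_{\theta\in S}\langle\mathbf g,\theta\rangle$, where $\mathbf g\sim\mathcal N(0,I)$.

We use three standard facts (Vershynin, 2018).

- The convex hull of $N$ points of the unit ball has width at most $\sqrt{2\ln N}$.
- A standard Gaussian $r\times r$ matrix has expected operator norm at most $2\sqrt r$.
- A bounded set $S$ has an $\alpha$-net of size $\exp(O(w(S)^2/\alpha^2))$ (Sudakov's inequality).

For $\theta\in\mathcal C$, let $G(\theta)$ be the smallest face of $\mathcal C$ containing $\theta$. The point $\theta$ lies in its relative interior. The set $\mathcal C$ counts as a face, and a face of a face is a face.

**Definition 2** (Skeleton and Critical Dimension). The *$k$-skeleton* of $\mathcal C$ is $\{\theta\in\mathcal C:\dim G(\theta)\le k\}$. For $\kappa>0$, the *critical dimension* $k(\kappa)$ is the largest dimension of a face $G$ with $w(G)>\kappa\dim G$, or $0$ if there is no such face.

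**Definition 3** (Code). A *$K$-bit code of precision $\alpha$* for $S\subseteq\mathcal C$ is a pair of maps $\mathrm{enc}:\mathcal C\to\{0,1\}^K$ and $\mathrm{dec}:\{0,1\}^K\to\mathcal C$ such that $\|\mathrm{dec}(\mathrm{enc}(\theta))-\theta\|\le\alpha$ for all $\theta\in S$.

**Differential Privacy Background.** Two datasets are *neighbors* if one is obtained from the other by replacing a datapoint.

**Definition 4.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in R]\le e^\epsilon\Pr[\mathcal A(D')\in R]+\delta$ for all neighbors $D,D'$ and all events $R$. We omit $\delta$ when it is zero. For $\tau\in(0,1]$, we say that $\mathcal A$ has *privacy level $\tau$* if it is $(4\tau L,\,4e^{-L^2/2})$-differentially private for every $L\ge2$.

Both parameters add under adaptive composition. We use this fact, the Laplace mechanism, and the exponential mechanism in their standard forms (Dwork & Roth, 2014).

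**Claim 2.1.** *An adaptive sequence of $M$ Gaussian mechanisms, each with $L_2$-sensitivity $\Delta$ and standard deviation $\Delta\sqrt M/(2\tau)$, has privacy level $\tau$.*

Indeed, the sequence satisfies $2\tau^2$-zero-concentrated differential privacy, which implies $(2\tau^2+2\tau L,\,e^{-L^2/2})$-differential privacy (Bun & Steinke, 2016).

## 3. Algorithm for a General Constraint Set

Our mechanism first finds an accurate point using Gaussian noise. It then moves through smaller and smaller faces of $\mathcal C$ at little cost in risk, and finally releases a short description of the point reached. Proofs not given in this section are in Appendix A.

The descent rests on the following theorem. The function $F$ enters the bound only through the *trace* of its curvature.

**Theorem 3.1** (Face Dimension). *Let $G\subset\mathbb R^d$ be compact and convex, and let $F$ be differentiable and $\mu$-strongly convex, with $\mu>0$. Suppose that a matrix $H\succeq0$ with $\operatorname{tr}H\le\beta$ satisfies*

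$$F(\theta+\mathbf u)\le F(\theta)+\langle\nabla F(\theta),\mathbf u\rangle+\tfrac12\mathbf u^\top(H+\mu I)\mathbf u\quad\text{for all }\theta,\mathbf u.$$

*Draw $\mathbf b\sim\mathcal N(0,\sigma^2I)$, and let $\theta(\mathbf b)$ minimize $F(\theta)-\langle\mathbf b,\theta\rangle$ over $G$. Then the dimension $s$ of the smallest face of $G$ containing $\theta(\mathbf b)$ satisfies*

$$\mathbb E[s]\le\sqrt{\beta\,w(G)/\sigma}+\mu\,w(G)/\sigma.$$

*Proof.* Let $\Psi(\mathbf b)=\max_{\theta\in G}\{\langle\mathbf b,\theta\rangle-F(\theta)\}$. This function is convex. By strong convexity of $F$, its gradient is the $(1/\mu)$-Lipschitz map $\theta(\cdot)$, which is therefore differentiable almost everywhere. Fix a point $\mathbf b$ of differentiability, with Jacobian $A$, and put $\theta=\theta(\mathbf b)$. For every $\mathbf v$,

$$\Psi(\mathbf b+t\mathbf v)=\Psi(\mathbf b)+t\langle\theta,\mathbf v\rangle+\tfrac{t^2}2\mathbf v^\top A\mathbf v+o(t^2),\qquad \mathbf v^\top A\mathbf v\ge0.$$

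Let $\mathbf v$ be a unit vector parallel to the smallest face containing $\theta$, and let $q=\mathbf v^\top H\mathbf v+\mu$. Small moves from $\theta$ along $\pm\mathbf v$ stay in $G$, so $\langle\mathbf b-\nabla F(\theta),\mathbf v\rangle=0$. Using the feasible point $\theta+t\mathbf v/q$ for small $t$, we get

$$\Psi(\mathbf b+t\mathbf v)\ge\Psi(\mathbf b)+t\langle\theta,\mathbf v\rangle+\frac{t^2}{2q}.$$

Hence $\mathbf v^\top A\mathbf v\ge1/q$. Sum this over an orthonormal basis of the $s$ directions of the face. Since $\sum_jq_j\le\beta+\mu s$, the Cauchy-Schwarz inequality gives

$$\operatorname{tr}A\ge\sum_{j=1}^s\frac1{q_j}\ge\frac{s^2}{\beta+\mu s}.$$

On the other hand, Gaussian integration by parts gives

$$\sigma^2\,\mathbb E\operatorname{tr}A=\mathbb E\langle\mathbf b,\theta(\mathbf b)\rangle\le\sigma w(G).$$

The function $s\mapsto s^2/(\beta+\mu s)$ is convex, so $(\mathbb Es)^2\le(\beta+\mu\,\mathbb Es)\,w(G)/\sigma$. Solving this quadratic inequality proves the theorem. ∎

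For $\theta_0\in\mathcal C$, define the randomized step

$$\mathrm{Tilt}(\theta_0,\sigma,\mu)=\operatorname{argmin}_{\theta\in G(\theta_0)}\Big\{\mathcal L(\theta)+\frac\mu2\|\theta-\theta_0\|^2-\langle\mathbf b,\theta\rangle\Big\},\qquad\mathbf b\sim\mathcal N(0,\sigma^2I).$$

For a $\beta$-smooth loss, Theorem 3.1 applies to this step with $H=\frac\beta n\sum_i\mathbf x_i\mathbf x_i^\top$. The trace of $H$ is at most $\beta$ in every dimension. The step is also accurate and private.

**Lemma 3.2.** *Let $\ell$ be $\beta$-smooth with $\beta<\infty$, fix $\theta_0\in\mathcal C$, and let $\theta_1=\mathrm{Tilt}(\theta_0,\sigma,\mu)$.*

1. *$\mathbb E\,\mathcal L(\theta_1)\le\mathcal L(\theta_0)+\sigma\,w(G(\theta_0))$.*
2. *If $\max\{1/(n\sigma),\ \beta/(n\mu)\}\le\tau\le1$, then releasing $\theta_1$ has privacy level $\tau$.*

The starting point comes from a noisy version of follow-the-perturbed-leader. Its analysis uses random playout (Rakhlin et al., 2012) and Gaussian smoothing (Abernethy et al., 2014).

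**Lemma 3.3.** *Let $W\ge\max\{1,w(\mathcal C)\}$ and $\alpha\in(0,1]$, and suppose that $\tau=W/(\alpha n)\le1$. There is an algorithm* Start *with privacy level $\tau$ and excess risk at most $3\alpha$. It uses $\mathrm{poly}(n)$ subgradient evaluations and linear optimizations over $\mathcal C$.*

Given $\alpha$ and $W$, set

$$T=\lceil2\log_2(2n)\rceil,\qquad\beta_\alpha=\min\{\beta,1/\alpha\},\qquad\kappa=\tfrac14\sqrt{\alpha/\beta_\alpha},\qquad\mu=\sqrt{\alpha\beta_\alpha}/W.\tag{4}$$

---

**Mechanism 1** FaceERM

**Input:** A dataset; parameters $\alpha$, $W$, $k$; a $K$-bit code for the $k$-skeleton of $\mathcal C$

**Output:** A private estimate $\theta^{\rm priv}$ of $\hat\theta$

1. $\theta_0\leftarrow$ output of Start.
2. If $\beta>1/\alpha$, use in Step 3 the Moreau envelope $\min_v\{\ell(v;y)+(u-v)^2/(2\alpha)\}$ in place of $\ell(u;y)$.
3. For $t=1,\dots,T$, let $s=\dim G(\theta_{t-1})$.
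   - If $s\le k$, set $\theta_t\leftarrow\theta_{t-1}$.
   - Otherwise, set $\theta_t\leftarrow\mathrm{Tilt}\big(\theta_{t-1},\ \alpha/\min\{W,\kappa s\},\ \mu\big)$.
4. With probability $1-\alpha$, set $o\leftarrow\mathrm{enc}(\theta_T)$. Otherwise, draw $o$ uniformly from $\{0,1\}^K$.
5. **Return:** $\theta^{\rm priv}=\mathrm{dec}(o)$.

---

**Theorem 3.4** (Privacy and Utility of Mechanism FaceERM). *Let $W\ge\max\{1,w(\mathcal C)\}$, $\alpha\in(0,1]$ and $k\ge k(\kappa)$. Suppose that the code is data-independent, has precision $\alpha$, and satisfies*

$$\alpha\ge\frac{48\,T\,W\sqrt{K+T}}{\nu}.\tag{5}$$

*Then Mechanism* FaceERM *is $\epsilon$-differentially private and has excess risk at most $(T+9)\alpha$.*

If we ignore the faces and encode all of $\mathcal C$, Sudakov's inequality gives $K=O(W^2/\alpha^2)$. The resulting excess risk is $\tilde O(W/\sqrt\nu)$. The faces are what allow exponents above $1/2$.

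## 4. Algorithms for Polytopes and the Trace-Norm Ball

We now compute critical dimensions and code lengths. Running times refer to real arithmetic, with Gaussian and Laplace sampling, singular value decompositions, and an oracle for values and subgradients of $\ell$. Convex programs need only be solved approximately. The proofs are in Appendix B.

Any polytope can be lifted to a simplex, whose $s$-dimensional faces have width $O(\sqrt{\log(s+1)})$. The descent therefore ends with about $\sqrt{\beta_\alpha/\alpha}$ vertices.

**Theorem 4.1** (Polytopes). *Let $\mathcal C$ be the convex hull of $N\ge2$ given points of $B_2^d$. There is an $\epsilon$-differentially private algorithm, with expected running time $\mathrm{poly}(n,d,N)$, whose excess risk is*

$$\tilde O\left(\min\left\{\beta^{1/5}\Big(\frac{\log N}\nu\Big)^{4/5},\ \Big(\frac{\log N}\nu\Big)^{2/3},\ \frac{\sqrt N}\nu\right\}\right).$$

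For smooth losses over the $L_1$-ball, a private screening step moves $\log d$ into a separate term.

**Theorem 4.2** (Lasso). *Let $\mathcal C=B_1^d$ and $\beta<\infty$. There is an $\epsilon$-differentially private algorithm, with expected running time $\mathrm{poly}(n,d)$, whose excess risk is*

$$\tilde O\left(\min\left\{\frac{\sqrt d}\nu,\ \frac{\beta^{1/5}}{\nu^{4/5}}\right\}\right)+O\left(\frac{\beta\log2d}\nu\right).$$

In the trace-norm ball, a face of rank $r$ has dimension about $r^2$ and width $O(\sqrt r)$. The descent therefore ends at rank about $(\beta_\alpha/\alpha)^{1/3}$.

**Theorem 4.3** (Trace Norm). *Let $\mathcal C=B_*^d$, with features of Frobenius norm at most one. There is an $\epsilon$-differentially private algorithm, with expected running time $\mathrm{poly}(n,d)$, whose excess risk is*

$$\tilde O\left(\min\left\{\beta^{1/7}\Big(\frac d\nu\Big)^{6/7},\ \Big(\frac d\nu\Big)^{3/4},\ \frac{d^{3/2}}\nu\right\}\right).$$

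A linear image of a polytope has no more vertices than the polytope itself. So Theorem 4.1 combines with the project-and-lift scheme of Kasiviswanathan & Jin (2016).

**Corollary 4.4** (Compressed Setting). *Let $\mathcal C$ be as in Theorem 4.1, and let $\gamma\in(0,1)$. Let $\sqrt m\,\Phi\in\mathbb R^{m\times d}$ have independent, mean-zero, isotropic rows of subgaussian norm at most $\psi$, drawn independently of the data. Suppose that $m\ge c\,\psi^4\gamma^{-2}\log(Nn/\gamma)$ for a large absolute constant $c$. Given only $\Phi$ and the pairs $(\Phi\mathbf x_i,y_i)$, an $\epsilon$-differentially private algorithm attains the bound of Theorem 4.1 plus $4\gamma$, in expectation over $\Phi$ and its own coins.*

## 5. Lower Bounds

For $p\in\{1,2\}$, let $R_p(\mathcal C)$ be the smallest excess risk achievable by an $\epsilon$-differentially private algorithm with output in $\mathcal C$, for the loss $|y-\langle\mathbf x,\theta\rangle|^p$ with $\|\mathbf x\|\le1$ and $|y|\le1$. The proofs for this section are in Appendix C.

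Our hard datasets have two parts. A few sensitive datapoints select a face of $\mathcal C$. The other datapoints are common to all the datasets, and they force the solution toward the middle of that face. An accurate solution then reveals the face.

**Lemma 5.1.** *Let $P$ be an orthogonal projection of rank $q\le n/4$, and let $\gamma\in(0,1]$. Consider $J\ge2$ pairs $(\theta_j,\mathbf v_j)$ such that $\|\mathbf v_j\|\le1$, the point $\theta_j$ maximizes $\langle\mathbf v_j,\cdot\rangle$ over $\mathcal C$, and $P\theta_j$ does not depend on $j$. Suppose that the sets*

$$S_j=\{\theta\in\mathcal C:\ \langle\mathbf v_j,\theta_j-\theta\rangle\le\gamma,\ \ \|P(\theta-\theta_j)\|\le\gamma\}$$

*are pairwise disjoint. Then*

$$R_p(\mathcal C)=\Omega\big(\min\{(\gamma/\sqrt q)^p,\ \gamma\ln J/\nu,\ \gamma\}\big),$$

*where the first term is omitted if $q=0$.*

**Theorem 5.2.** *For $p\in\{1,2\}$ and every $d\ge1$,*

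$$R_p(B_1^d)=\Omega\left(\min\left\{1,\ \frac{\log2d}\nu+\min\left\{\frac{\sqrt d}\nu,\ \nu^{-\frac{2p}{2p+1}}\right\}\right\}\right),$$

$$R_p(B_*^d)=\Omega\left(\min\left\{1,\ \frac{d^{3/2}}\nu,\ \Big(\frac d\nu\Big)^{\frac{3p}{3p+1}}\right\}\right).$$

Together with Section 4, this proves (3) and determines $R_1(B_*^d)$ and $R_2(B_*^d)$ up to powers of $\log n$. For $R_1(B_1^d)$, a further factor of at most $\log^{2/3}(2d)$ remains.

**Corollary 5.3.** *Let $\nu\ge1$ and $d=\lceil\nu\rceil$. There is a symmetric convex set $\mathcal C'$ with $\frac12B_1^d\subseteq\mathcal C'\subseteq B_1^d$ such that $R_2(\mathcal C')=\Omega(\nu^{-1/2})$, whereas $R_2(B_1^d)=\tilde O(\nu^{-4/5})$.*

**Comparison with the Width Bound of (Kasiviswanathan & Jin, 2016).** The two sets in Corollary 5.3 have the same width up to a factor of two, yet the smaller set is polynomially harder. The width controls the damage done by the noise, and it bounds the dimension of the face reached. It does not determine how many bits are needed to describe a point on such a face. We do not claim that Theorem 3.4 is tight for every convex set.

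**Comparison with the Bounds of (Talwar et al., 2015a;b) and (Asi et al., 2021).** The Frank-Wolfe bounds for the Lasso in these works need only $\|\mathbf x_i\|_\infty\le1$, and we claim no improvement under that weaker normalization. Under our normalization, the $(\epsilon,\delta)$-private mirror descent of Talwar et al. (2015a) has excess risk $1/\nu$ for the Lasso, up to logarithms in $n$, $d$ and $1/\delta$. Up to such logarithms, (3) shows that requiring $\delta=0$ costs a factor of $\min\{\sqrt d,\nu^{1/5}\}$ relative to that bound.

## A. Proofs for Section 3

### Proof of Lemma 3.2

*Part 1.* Comparing the objective at $\theta_1$ and $\theta_0$ gives $\mathcal L(\theta_1)\le\mathcal L(\theta_0)+\langle\mathbf b,\theta_1-\theta_0\rangle$. Now take expectations.

*Part 2.* Let two neighbors differ in the datapoints $z=(\mathbf x,y)$ and $z'$. Let $\phi(\mathbf u)$ be the output of Tilt with noise $\mathbf u$ when that datapoint's term is deleted from $\mathcal L$. The map $\phi$ is the same for both datasets. It is the gradient of a convex function and is $(1/\mu)$-Lipschitz. Define

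$$Q_z(\mathbf u)=\mathbf u+\tfrac1n\ell'(\langle\mathbf x,\phi(\mathbf u)\rangle;y)\,\mathbf x.$$

By the first-order optimality condition over $G(\theta_0)$, the output on the dataset containing $z$, with noise $Q_z(\mathbf u)$, is $\phi(\mathbf u)$.

Suppose that $\mathbf x\ne0$. The map $Q_z$ preserves every line parallel to $\mathbf x$. In the coordinate $t=\langle\mathbf u,\mathbf x\rangle/(\sigma\|\mathbf x\|)$, it acts on such a line as $t\mapsto t+h(t)$. The function $h$ has three properties:

- $|h|\le1/(n\sigma)\le\tau$;
- it is nondecreasing, because $\phi$ and $\ell'$ are monotone;
- its Lipschitz constant is at most $\beta/(n\mu)\le\tau$.

Thus $Q_z$ is a bijection, and the output equals $\phi(Q_z^{-1}(\mathbf b))$. It suffices to compare the laws of $Q_z^{-1}(\mathbf b)$ and $Q_{z'}^{-1}(\mathbf b)$.

Change variables on each line. The density of $Q_z^{-1}(\mathbf b)$ relative to $\mathcal N(0,\sigma^2I)$ is

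$$f_z=(1+h'(t))\exp\big(-t\,h(t)-h(t)^2/2\big),$$

so that

$$-\tau|t|-\tau^2/2\le\ln f_z\le\tau|t|+\tau.$$

If $\mathbf x=0$, then $f_z=1$ and we set $t=0$. The same bounds hold for $z'$, with its own coordinate $t'$.

Let $\mathbf u=Q_z^{-1}(\mathbf b)$. Since $\|\mathbf u-\mathbf b\|\le\sigma\tau$, both $|t|$ and $|t'|$ are at most $L+\tau$, except with probability $4e^{-L^2/2}$. Outside this event,

$$\ln(f_z/f_{z'})\le2\tau(L+\tau)+\tau+\tau^2/2\le4\tau L\qquad\text{for }L\ge2.\qquad∎$$

### Proof of Lemma 3.3

Put $\sigma_0=\alpha/W$, $M=\lceil W/\alpha^2\rceil\le n^2$, and $\rho_t^2=\sigma_0^2M(2M-t)$. Let $\theta^+(\mathbf v)$ be a maximizer of $\langle\mathbf v,\cdot\rangle$ over $\mathcal C$. Starting from $\mathbf r_0=0$, do the following for $t=1,\dots,M$, using fresh standard Gaussian vectors.

1. Let $\mathbf u_t$ be the average of $M$ independent copies of $\theta^+(\mathbf r_{t-1}+\rho_{t-1}\mathbf g)$.
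2. Let $\mathbf q_t=\frac1n\sum_i\ell'(\langle\mathbf x_i,\mathbf u_t\rangle;y_i)\,\mathbf x_i$, using a fixed choice of subgradient $\ell'$.
3. Let $\mathbf r_t=\mathbf r_{t-1}-\mathbf q_t+\sigma_0\sqrt M\,\mathbf g_t$.

Return the average of the $\mathbf u_t$. Each $\mathbf q_t$ has sensitivity $2/n$, so Claim 2.1 gives privacy level $\tau$.

For utility, define $\Gamma_t(\mathbf r)=\mathbb E\max_{\theta\in\mathcal C}\langle\mathbf r+\rho_t\mathbf g,\theta\rangle$. Its gradient is $\mathbb E\,\theta^+(\mathbf r+\rho_t\mathbf g)$. For every unit vector $\mathbf v$,

$$\mathbf v^\top\nabla^2\Gamma_t(\mathbf r)\,\mathbf v=\rho_t^{-1}\,\mathbb E\big[\langle\mathbf g,\mathbf v\rangle\langle\theta^+(\mathbf r+\rho_t\mathbf g),\mathbf v\rangle\big]\le\frac1{\sigma_0M}\le\alpha.$$

Also $\mathbb E\|\mathbf u_t-\nabla\Gamma_{t-1}(\mathbf r_{t-1})\|\le M^{-1/2}\le\alpha$ and $\|\mathbf q_t\|\le1$. Since $\rho_{t-1}^2=\rho_t^2+\sigma_0^2M$, we obtain

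$$\mathbb E\,\Gamma_t(\mathbf r_t)=\mathbb E\,\Gamma_{t-1}(\mathbf r_{t-1}-\mathbf q_t)\le\mathbb E\,\Gamma_{t-1}(\mathbf r_{t-1})-\mathbb E\langle\mathbf q_t,\mathbf u_t\rangle+\tfrac32\alpha.$$

At the two ends, $\Gamma_0(0)=\rho_0w(\mathcal C)\le\sqrt2\,\alpha M$ and

$$\mathbb E\,\Gamma_M(\mathbf r_M)\ge\mathbb E\langle\mathbf r_M,\hat\theta\rangle=-\sum_t\mathbb E\langle\mathbf q_t,\hat\theta\rangle.$$

Summing over $t$ gives $\frac1M\sum_t\mathbb E\langle\mathbf q_t,\mathbf u_t-\hat\theta\rangle\le(\sqrt2+\frac32)\alpha\le3\alpha$. Convexity of $\mathcal L$ completes the proof. ∎

### Proof of Theorem 3.4

The Moreau envelope is convex, $1$-Lipschitz and $(1/\alpha)$-smooth, and it lies between $\ell-\alpha/2$ and $\ell$. So Step 3 always uses a $\beta_\alpha$-smooth loss. Let $\tau=W/(\alpha n)$. Condition (5) implies $\tau\le1$ and $\alpha\ge1/\nu$.

*Privacy.* Every call to Tilt has $\sigma\ge\alpha/W$, so $1/(n\sigma)\le\tau$. It also has

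$$\frac{\beta_\alpha}{n\mu}=\frac{W\sqrt{\beta_\alpha/\alpha}}n\le\tau.$$

By Lemmas 3.2 and 3.3, the point $\theta_T$ comes from at most $T+1$ adaptive steps of privacy level $\tau$. We allow for $3T$ such steps, which leaves room for Appendix B.

Take $L=2\sqrt{K+T}$. By composition, $\mathrm{enc}(\theta_T)$ is $(\epsilon',\delta)$-differentially private with

$$\epsilon'=24T\tau\sqrt{K+T}\le\frac\epsilon2,$$

$$\delta=12Te^{-2(K+T)}\le2^{-K-T/2}\le\frac{2^{-K}}{2n}\le\frac\epsilon2\,\alpha\,2^{-K}.$$

Let $p$ and $p'$ be the laws of $o$ on two neighbors. Step 4 ensures that $p'(o)\ge\alpha2^{-K}$ for every $o$. Hence

$$p(o)\le e^{\epsilon/2}p'(o)+\delta\le(e^{\epsilon/2}+\epsilon/2)\,p'(o)\le e^\epsilon p'(o).$$

*The descent reaches the skeleton.* Let $s_t=\dim G(\theta_t)$. Condition on a history with $s_{t-1}>k$, and put $\omega=\min\{W,\kappa s_{t-1}\}$. Since $k\ge k(\kappa)$, we have $w(G(\theta_{t-1}))\le\omega$. Theorem 3.1 with $\sigma=\alpha/\omega$ gives

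$$\mathbb E[s_t]\le\omega\sqrt{\beta_\alpha/\alpha}+\mu\omega^2/\alpha\le2\omega\sqrt{\beta_\alpha/\alpha}=\tfrac12\min\{W/\kappa,\ s_{t-1}\}.$$

Let $Z_t=s_t\mathbf 1\{s_t>k\}$. Then $\mathbb EZ_1\le W/(2\kappa)$ and $\mathbb EZ_t\le\mathbb EZ_{t-1}/2$. Using $1/\kappa\le4/\alpha$ and $W/\alpha\le n$, we get

$$\Pr[s_T>k]\le\frac{2^{-T}W}\kappa\le\frac1{4n^2}\cdot\frac{4W}\alpha\le\frac1n\le\alpha.$$

*Risk.* Start contributes at most $3\alpha$, and smoothing at most $\alpha/2$. Each round of Step 3 contributes at most $\alpha$, by Lemma 3.2. Encoding contributes at most $\alpha+2\Pr[s_T>k]\le3\alpha$. The uniform output contributes at most $2\alpha$. The total is at most $(T+9)\alpha$. ∎

## B. Proofs for Section 4

Whenever the value of $\alpha$ chosen below exceeds one, we return a fixed point of $\mathcal C$. We may therefore assume that $1/n\le\alpha\le1$, so that $4\le1/\kappa\le4n$. Running times are treated at the end.

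### Proof of Theorem 4.1

Replace the points $\mathbf v_j$ by $(\mathbf v_j,\mathbf e_j)/\sqrt2\in\mathbb R^{d+N}$, each feature $\mathbf x$ by $(\mathbf x,0)$, and the loss by $\ell(\sqrt2u;y)/\sqrt2$. This changes the risk and the smoothness by constant factors. The constraint set is now a simplex in the unit ball. Take $W=\sqrt{2\ln N}$.

A face of dimension $s$ has width at most $\sqrt{2\ln(s+1)}$. Hence we may take

$$k=O\big(\kappa^{-1}\sqrt{\log(1/\kappa)}\big)=\tilde O\big(\sqrt{\beta_\alpha/\alpha}\big).$$

To encode a point of the $k$-skeleton, list its vertices and round their weights down to multiples of $\alpha/(2k+2)$. The decoder rescales the weights to sum to one, and returns a fixed vertex on an invalid string. The weights change by at most $\alpha$ in $L_1$-norm. So the code has precision $\alpha$, with $K=O(\min\{k+1,N\}\log(Nn))$.

Condition (5) therefore holds once

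$$\alpha\ge\mathrm{polylog}(n)\cdot\frac{\log N}\nu\cdot\min\big\{(\beta_\alpha/\alpha)^{1/4},\ \sqrt N\big\}.$$

Using $\beta_\alpha\le\beta$ gives the first bound, and using $\beta_\alpha\le1/\alpha$ gives the second. The third bound is nontrivial only for $N\le n^2$, in which case $\log N=O(\log n)$. ∎

### Proof of Theorem 4.2

Theorem 4.1 gives the bound $\tilde O(\sqrt d/\nu)$, and it gives the whole statement when $d\le n+1$. For larger $d$, we use three steps, each with privacy parameter $\epsilon/3$.

*Step 1.* Let $a_j=\frac1n\sum_ix_{ij}^2$. These numbers sum to at most one, and their vector has $L_1$-sensitivity at most $2/n$. Add Laplace noise $\xi_j$ of scale $6/\nu$ to each, and let $I$ contain the indices of the $n$ largest results. For $j\notin I$, we have $a_j\le1/n+2\max_l|\xi_l|$. Hence

$$\mathbb E\max_{j\notin I}a_j=O(\log(2d)/\nu).$$

Write $\hat\theta=\theta_I+\mathbf u$, where $\mathbf u$ is the part supported outside $I$. If $\mathbf u\ne0$, replace it by the random vector $\|\mathbf u\|_1\operatorname{sign}(u_j)\mathbf e_j$, where $j$ is chosen with probability $|u_j|/\|\mathbf u\|_1$. This vector has mean $\mathbf u$, and the new point lies in $B_1^d$. By smoothness, the expected increase in $\mathcal L$ is at most $\frac\beta2\max_{j\notin I}a_j$. So for some $j\notin I$, a feasible point supported on $I\cup\{j\}$ has at most this excess risk.

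*Step 2.* Choose $j\notin I$ by the exponential mechanism, with cost

$$\min\{\mathcal L(\theta)-\mathcal L(0):\ \theta\in B_1^d,\ \operatorname{supp}\theta\subseteq I\cup\{j\}\}$$

computed to accuracy $1/n$. The computed cost has sensitivity at most $4/n$, so this step loses $O(\log(2d)/\nu)$ in expectation.

*Step 3.* Apply Theorem 4.1 on the $n+1$ selected coordinates. ∎

### Proof of Theorem 4.3

We first describe the faces. Let $Z$ have operator norm one, and let $U,V$ hold its left and right singular vectors of singular value one. The maximizers of $\langle Z,\cdot\rangle$ over $B_*^d$ form the set

$$\{U\Lambda V^\top:\ \Lambda\succeq0,\ \operatorname{tr}\Lambda=1\}.$$

The faces of this set are obtained by restricting the range of $\Lambda$, so they have the same form. Every proper face lies in an exposed face. Hence every proper face has this form, with $U,V\in\mathbb R^{d\times r}$ for some $r$.

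Such a face has dimension $r(r+1)/2-1$ and width at most $2\sqrt r$. The whole ball has dimension $d^2$ and width at most $W=2\sqrt d$. Consequently, a face of dimension $s\ge1$ contains only matrices of rank at most $\sqrt{2s}$, and it has width at most $2(2s)^{1/4}$.

We may thus take $k=O(\kappa^{-4/3})$. Matrices in the $k$-skeleton then have rank at most

$$r=\min\big\{d,\ O((\beta_\alpha/\alpha)^{1/3})\big\}.$$

Write such a matrix as $AB^\top$, with $A,B\in\mathbb R^{d\times r}$ and $\|A\|,\|B\|\le1$. Round the entries of $A$ and $B$ toward zero, to multiples of $\alpha/(2d)$. The product stays in $B_*^d$ and moves by at most $\alpha$. Strings that do not describe a point of $B_*^d$ decode to $0$. This gives $K=O(rd\log(dn))$.

We may assume $d\le n$, since the claimed bound is otherwise trivial. Condition (5) then holds once

$$\alpha\ge\mathrm{polylog}(n)\cdot\frac d\nu\cdot\min\big\{(\beta_\alpha/\alpha)^{1/6},\ \sqrt d\big\}.$$

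The three bounds follow as in Theorem 4.1. ∎

### Proof of Corollary 4.4

By the Johnson-Lindenstrauss lemma for subgaussian matrices, with probability at least $1-\gamma$, all features and vertices satisfy

$$\|\Phi\mathbf x_i\|\le2,\qquad\|\Phi\mathbf v_j\|\le2,\qquad|\langle\Phi\mathbf x_i,\Phi\mathbf v_j\rangle-\langle\mathbf x_i,\mathbf v_j\rangle|\le\gamma.$$

If some $\|\Phi\mathbf v_j\|$ exceeds $2$, return a fixed point. Otherwise, apply Theorem 4.1 to the polytope $\Phi\mathcal C/2$, the loss $\ell(4u;y)/4$, and the features $\Phi\mathbf x_i/2$ clipped to unit norm. Return a preimage in $\mathcal C$ of the result. This is $\epsilon$-differentially private for every $\Phi$.

On the good event, no clipping occurs, and the inner-product estimate extends to all of $\mathcal C$ by convexity. The excess risk is then at most four times that of the projected problem, plus $2\gamma$. The bad event adds at most $2\gamma$. ∎

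### Running Time

For the simplex and the trace-norm ball, Start and the codes above take polynomial time. It remains to avoid exact minimization in Tilt. Let $d'$ be the ambient dimension.

For both sets and every $\eta_1>0$, there is a polynomial-time, data-independent map $\pi:\mathbb R^{d'}\to\mathcal C$ with the following property. If $\theta\in\mathcal C$ and $\|\mathbf z-\theta\|\le\eta_1$, then

$$\dim G(\pi(\mathbf z))\le\dim G(\theta),\qquad\|\pi(\mathbf z)-\theta\|=O(d'\eta_1).\tag{6}$$

- *Simplex.* Read the weights from the last $N$ coordinates. Set those that are at most $\sqrt2\eta_1$ to zero, and rescale the rest to sum to one. The resulting support is contained in that of $\theta$.
- *Trace-norm ball.* Set the singular values that are at most $\eta_1$ to zero. By Weyl's inequality, the rank is now at most that of $\theta$. If the trace norm is at least $1-2d\eta_1$, rescale it to one. This rescaling always occurs when $\theta$ is on the boundary. When $\theta$ is interior, its face already has maximal dimension.

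If a rescaling is undefined, return a fixed extreme point. In each case the face of $\pi(\mathbf z)$ is known explicitly.

Now implement each Tilt as follows. Let $\theta^\star$ be its exact output. Compute a point $\theta'$ with $\|\theta'-\theta^\star\|\le\eta_0$, draw $\mathbf z\sim\mathcal N(\theta',(\eta_0/\tau)^2I)$, and continue from $\pi(\mathbf z)$.

Conditionally on $\theta^\star$, and under either dataset, $\mathbf z$ is a mixture of Gaussians whose means lie within $\eta_0$ of $\theta^\star$. Claim 2.1 applies to each pair of components, and hence to the mixtures. Each round is therefore two steps of privacy level $\tau$. The total, $2T+1$, is within the $3T$ steps allowed in Appendix A.

Choose $\eta_1$ so that the error in (6) is at most $\alpha$, and set $\eta_0=\alpha\eta_1/(T(1+\sqrt{d'}/\tau))$. By Markov's inequality, $\|\mathbf z-\theta^\star\|\le\eta_1$ in all rounds, except with probability $\alpha$.

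For the analysis, consider the process that continues from $\theta^\star$ whenever this inequality fails. It obeys the dimension recursion of Appendix A, and its expected risk grows by at most $2\alpha$ per round. It agrees with the implemented process except with probability $\alpha$. The excess risk is thus at most $(2T+11)\alpha$.

Finally, $1/\eta_0$ and $1/\mu$ are polynomially bounded. Each program is $\mu$-strongly convex in $\theta$ over an explicit face, and the Moreau envelope can be handled with one auxiliary variable per datapoint. Standard convex programming therefore finds $\theta'$ in expected polynomial time. ∎

## C. Proofs for Section 5

### Proof of Lemma 5.1

We use Kashin's theorem (Kashin, 1977). There is an absolute constant $c_0>0$ such that every $q$-dimensional Euclidean space contains unit vectors $\mathbf a_1,\dots,\mathbf a_{2q}$ with

$$\frac1{2q}\sum_l|\langle\mathbf a_l,\mathbf u\rangle|\ge\frac{c_0\|\mathbf u\|}{\sqrt q}\qquad\text{for all }\mathbf u.$$

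Choose such vectors in the range of $P$. Let $n_1=\min\{\lceil\ln J/\epsilon\rceil,\lfloor n/2\rfloor\}$. The dataset $D_j$ consists of:

- $\lfloor n/(4q)\rfloor$ copies of each $(\mathbf a_l,\langle\mathbf a_l,\theta_j\rangle)$, which do not depend on $j$ and are omitted if $q=0$;
- $n_1$ copies of $(\mathbf v_j/2,\,1)$;
- enough copies of $(0,0)$ to reach size $n$.

The first group fills between a quarter and a half of the dataset. The function $(1-u)^p$ has slope at most $-1$ on $[-\frac12,\frac12]$. So $\theta_j$ minimizes the loss of every datapoint of $D_j$ over $\mathcal C$. Together with Jensen's inequality, this gives

$$\mathcal L(\theta)-\mathcal L(\theta_j)\ge\frac14\Big(\frac{c_0\|P(\theta-\theta_j)\|}{\sqrt q}\Big)^p+\frac{n_1}{2n}\langle\mathbf v_j,\theta_j-\theta\rangle\qquad\text{for all }\theta\in\mathcal C.$$

Both terms are nonnegative, and $n_1/n\ge\min\{\ln J/\nu,\frac13\}$. Any output outside $S_j$ thus has excess risk of at least the claimed order.

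Let $f=\max_j\Pr[\mathcal A(D_j)\notin S_j]$. The datasets differ in at most $n_1$ datapoints, and $e^{\epsilon n_1}\le eJ$. By privacy and disjointness,

$$f\ge\sum_{j\ne1}\Pr[\mathcal A(D_1)\in S_j]\ge\frac{(J-1)(1-f)}{eJ}\ge\frac{1-f}{2e}.$$

Hence $f\ge1/7$. ∎

### Proof of Theorem 5.2

*The $L_1$-ball.* First take $q=0$, $\gamma=1/3$, and the $2d$ pairs $\theta_j=\mathbf v_j=\pm\mathbf e_i$. Lemma 5.1 gives $\Omega(\min\{1,\log(2d)/\nu\})$. This also settles the cases $d=1$ and $\nu<512$.

Otherwise, let $r=\min\{\lfloor d/2\rfloor,\lceil\nu^{2/(2p+1)}\rceil\}$, so that $4r\le n$. Index $2r$ of the coordinates by pairs $(i,b)\in[r]\times\{0,1\}$. Let $P$ project onto the span of the vectors $\mathbf e_{i,0}+\mathbf e_{i,1}$.

By the Gilbert-Varshamov bound, there are at least $e^{r/8}$ strings $z\in\{0,1\}^r$ at pairwise Hamming distance at least $r/4$. Put

$$\theta_z=\frac1r\sum_i\mathbf e_{i,z_i},\qquad\mathbf v_z=\sqrt r\,\theta_z,\qquad\gamma=\frac1{16\sqrt r}.$$

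Let $\theta\in S_z$. The first condition defining $S_z$ shows that $\theta$ has $L_1$-mass at most $1/16$ outside the support of $\theta_z$. The second gives $\sum_i|\theta_{i,0}+\theta_{i,1}-1/r|\le\sqrt2/16$. Hence

$$\|\theta-\theta_z\|_1\le\frac{2+\sqrt2}{16}<\frac14.$$

Distinct points $\theta_z$ are at $L_1$-distance at least $1/2$, so the sets $S_z$ are disjoint. Lemma 5.1 gives $\Omega(\min\{r^{-p},\sqrt r/\nu\})$, which is the remaining term.

*The trace-norm ball.* The two pairs $\theta_j=\mathbf v_j=\pm\mathbf e_1\mathbf e_1^\top$, with $q=0$ and $\gamma=1/3$, give $\Omega(\min\{1,1/\nu\})$. This settles the cases $d<16$ and $n<4$.

Otherwise, let $r=\min\{\lfloor d/3\rfloor,\lceil(\nu/d)^{2/(3p+1)}\rceil\}$ and $d_1=d-r$. Then $4r^2\le n$ and $d_1\ge2r$.

Consider $r\times d_1$ matrices with orthonormal rows. Let $U$ be uniformly random, and let $U'$ be fixed. Given the earlier rows, each row of $U$ is uniform on the unit sphere of a subspace of dimension at least $d_1/2$. Hence $\mathbb Ee^{t\langle U,U'\rangle}\le e^{rt^2/d_1}$, and

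$$\Pr[\langle U,U'\rangle>r/2]\le e^{-rd_1/16}.$$

A maximal family with pairwise inner products at most $r/2$ therefore has at least $e^{rd_1/16}$ members.

For each member, let $A_U=[\,I_r\ \ U\,]/\sqrt2\in\mathbb R^{r\times d}$, which has orthonormal rows. After padding with zero rows, put

$$\theta_U=A_U/r,\qquad\mathbf v_U=A_U/\sqrt r,\qquad\gamma=\zeta/\sqrt r,\qquad\zeta=1/2500.$$

Let $P$ project onto the top-left $r\times r$ block, so that $q=r^2$.

Take a point of $S_U$. Let $\Theta=\sum_i\lambda_i\mathbf a_i\mathbf c_i^\top$ be the singular value decomposition of its top $r$ rows. Then $\sum_i\lambda_i\le1$ and $\langle A_U,\Theta\rangle\ge1-\zeta$, so

$$\sum_i\lambda_i\|\mathbf c_i-A_U^\top\mathbf a_i\|^2=2\sum_i\lambda_i-2\langle A_U,\Theta\rangle\le2\zeta.$$

Put $\Lambda=\sum_i\lambda_i\mathbf a_i\mathbf a_i^\top$. The Cauchy-Schwarz inequality gives $\|\Theta-\Lambda A_U\|_*\le\sqrt{2\zeta}$.

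In particular, the left $r\times r$ block of $\Theta$ is within $\sqrt{2\zeta}$ of $\Lambda/\sqrt2$ in trace norm. By the second condition defining $S_U$, the same block is within $\sqrt r\gamma=\zeta$ of $I_r/(\sqrt2r)$. Therefore

$$\|\Theta-A_U/r\|_*\le\sqrt{2\zeta}+\|\Lambda-I_r/r\|_*\le\sqrt{2\zeta}+\sqrt2\big(\sqrt{2\zeta}+\zeta\big)\le5\sqrt\zeta=\tfrac1{10}.$$

For distinct members of the family,

$$\frac{\|A_U-A_{U'}\|_*}r\ge\frac{\langle A_U,A_U-A_{U'}\rangle}r\ge\frac14.$$

So the sets $S_U$ are disjoint. Lemma 5.1 gives $\Omega(\min\{r^{-3p/2},\sqrt r\,d/\nu\})$, which is the claimed bound for our choice of $r$. ∎

### Proof of Corollary 5.3

Let $\mathcal C'$ be the convex hull of $\frac12B_1^d\cup\frac1dB_\infty^d$. Choose at least $e^{d/8}$ vectors $\mathbf z\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Put $\theta_{\mathbf z}=\mathbf z/d$, $\mathbf v_{\mathbf z}=\mathbf z/\sqrt d$, $q=0$ and $\gamma=1/(16\sqrt d)$.

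Write a point of $S_{\mathbf z}$ as $\theta=(1-t)\mathbf u+t\mathbf u'$, with $\mathbf u\in\frac1dB_\infty^d$ and $\mathbf u'\in\frac12B_1^d$. Since $1-\langle\mathbf z,\mathbf u\rangle=\|\mathbf u-\theta_{\mathbf z}\|_1$ and $\|\mathbf u'-\theta_{\mathbf z}\|_1\le3/2$, we have

$$\tfrac1{16}\ge1-\langle\mathbf z,\theta\rangle\ge(1-t)\|\mathbf u-\theta_{\mathbf z}\|_1+\tfrac t2\ge\tfrac13\|\theta-\theta_{\mathbf z}\|_1.$$

Distinct points $\theta_{\mathbf z}$ are at $L_1$-distance at least $1/2$, so the sets $S_{\mathbf z}$ are disjoint. Lemma 5.1 gives

$$R_2(\mathcal C')=\Omega\big(\min\{\sqrt d/\nu,\ 1/\sqrt d\}\big)=\Omega(\nu^{-1/2}).$$

The bound on $R_2(B_1^d)$ follows from Theorem 4.2. ∎
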